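\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RSet}{\mathbb{R}}
\newcommand{\NSet}{\mathbb{N}}
\newcommand{\ZSet}{\mathbb{Z}}
\newcommand{\XSet}{\mathbb{X}}
\newcommand{\BSet}{\mathbb{B}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\iu}{\mathrm{i}}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\arsinh}{arsinh}

\title{A short proof of the stochastic collocation error bound\\
for linear neural fields with random data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the total error bound of Avitabile,
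Cavallini, Dubinkina, and Lord for spatial-projection, stochastic-collocation
schemes applied to linear neural fields. As in their work, the data depend on
finitely many parameters with a sub-Gaussian density, the projected data obey
factorial derivative bounds that are uniform in the spatial discretisation, and
collocation takes place on tensor grids of Gauss nodes. One Volterra series yields
both the spatial error and the parametric regularity of the semidiscrete solution.
Unbounded parameters are handled by integration by parts, and sorting the
polynomial degrees removes the need for uniformly stable interpolation. The
argument also gives decay exponents that are independent of the final time,
although the constant in front of them grows with it.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Neural fields describe the activity of a piece of cortex through an
integro-differential equation \cite{WC,Amari}. Connectivity, stimuli, and initial
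states are known only approximately, so it is natural to model them as random and
to ask how quickly a numerical method resolves the resulting uncertainty. This
paper concerns the random linear neural field (RLNF)
\begin{equation}\label{eq:RLNF}
  \begin{aligned}
  \partial_t u(x,t,y) &= -u(x,t,y) + \int_D w(x,x',y)\,u(x',t,y)\,dx' + g(x,t,y),\\
  u(x,0,y) &= v(x,y),
  \end{aligned}
\end{equation}
in which $x$ ranges over a cortex $D$, $t \in [0,T]$, and $y=(y_1,\dots,y_m)$
collects the random parameters.

Avitabile, Cavallini, Dubinkina, and Lord \cite{ACDL} approximate $u$ by applying a
projector $P_n$ in $x$ and interpolating with degree $q_i$ in $y_i$. Their main
theorem \cite[Section~5.5]{ACDL} assumes a sub-Gaussian density and analytic
projected data. It bounds the mean-square error by a multiple of $\|u-P_nu\|$ plus
one term for each parameter, which decays exponentially in $q_i$ if $y_i$ is
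bounded, and in $\sqrt{q_i}$ otherwise. The constants do not depend on $n$ or $q$,
even when the norms $\|P_n\|$ are unbounded.

Their proof follows the strategy developed for elliptic and parabolic equations in
\cite{BNT,ZG}. It establishes continuity in $y$ by perturbing semigroups, solves a
recursion for the derivatives in three cases, and passes to real and then to
complex analyticity in Banach spaces. For the interpolation error it refers to
Babu\v{s}ka, Nobile, and Tempone \cite{BNT}, whose treatment of unbounded
parameters rests on Hille's theorem on Hermite series in a strip and on Uspensky's
theorem on Gauss quadrature.

Our contribution is a short proof of the whole theorem, interpolation error
included, which uses no result from \cite{ACDL} or \cite{BNT}. It is built on
three observations.
\begin{enumerate}
\item The semidiscrete solution is a Volterra series, dominated by an exponential
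  series. Measuring its terms in a submultiplicative norm bounds all parametric
  derivatives at once.
\item For an unbounded parameter, one derivative of order proportional to
  $\sqrt{q_i}$ already gives the required rate. No extension to a complex strip is
  needed, and half-lines are covered together with the real line.
\item If the variables are interpolated in the order given by their degrees, a
  crude stability bound, linear in $q_i$, is enough. This matters because the
  uniform bound available in Hilbert spaces fails in the norm of the theorem
  (Remark~\ref{rem:sorting}).
\end{enumerate}
Under the same assumptions, the proof gives slightly more than \cite{ACDL}: the
decay exponents do not depend on $T$, and no algebraic factor multiplies the
exponentials (Remark~\ref{rem:comparison}).

Most of the ingredients have precedents. The identity behind the spatial estimate
comes from \cite{Avitabile,ACDL}. Analytic dependence on parameters is studied for
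initial value problems in \cite{HS}, Neumann series are a familiar way to obtain it
(see, for instance, \cite{SW}), and majorants go back to Cauchy. From \cite{BNT} we
keep the reduction to one variable, the Gaussian weight, and the use of Gauss
quadrature for stability. On bounded intervals we repeat Bernstein's argument
\cite[Chapter~8]{Trefethen}. Hermite coefficients are estimated through real
derivatives of fixed order in \cite{BCDM,EST}, while sharp rates for scalar
functions are derived from contour integrals in \cite{WZ}. Polynomial Lebesgue
constants are absorbed into analytic decay in \cite{CCS}, and the freedom to
reorder variables is exploited for Chebyshev interpolation in \cite{GM}.

Sections~\ref{sec:notation} and~\ref{sec:hypotheses} fix notation and hypotheses,
and Section~\ref{sec:scheme} recalls the scheme. The proof occupies
Section~\ref{sec:analysis} and culminates in Theorem~\ref{thm:total}.
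Section~\ref{sec:conclusions} contains closing comments.

\section{Notation}\label{sec:notation}
Let $\NSet_m=\{1,\dots,m\}$, let $J=[0,T]$ with $T>0$, and let $D$ be a compact
domain. The phase space is $\XSet\in\{C(D),L^2(D)\}$, and trajectories belong to
$\BSet=C^0(J,\XSet)$, with the supremum norm. We write $u(y)\in\BSet$ for the
trajectory with parameter $y$. An operator in $BL(\XSet)$, the space of bounded
linear operators on $\XSet$, acts on $\BSet$ pointwise in time and with the same
norm.

The parameters range over $\Gamma=\Gamma_1\times\dots\times\Gamma_m$, where each
$\Gamma_i$ is an interval of length $|\Gamma_i|\in(0,\infty]$. We fix weights
\[
  \sigma(y)=\prod_{i\in\NSet_m}\sigma_i(y_i),\qquad \sigma_i(s)=e^{-\eta_i|s|},
\]
with $\eta_i\geq0$, and $\eta_i=0$ if $\Gamma_i$ is bounded. For a Banach space
$\mathbb{Y}$, the space $C^0_\sigma(\Gamma,\mathbb{Y})$ consists of the continuous
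functions $F$ for which $\sigma\|F\|$ is bounded, and
$L^2_\rho(\Gamma,\mathbb{Y})$ is the Bochner space with density $\rho$; the latter
is denoted by $L^2_\rho(\Gamma)\otimes\mathbb{Y}$ in \cite{ACDL}. Derivatives of
vector-valued functions are taken in norm. The letter $C$ stands for constants
that may change from line to line but never depend on $n$, $q$, or $y$.

\section{Hypotheses on the random data}\label{sec:hypotheses}
Let $W(y)$ be the integral operator with kernel $w(\cdot,\cdot,y)$, and let
$\{P_n\}_{n\in\NSet}$ be bounded projectors from $\XSet$ onto finite-dimensional
subspaces $\XSet_n$. We make two of the assumptions of \cite{ACDL}.

\begin{hypothesis}[Sub-Gaussian density]\label{hyp:density}
The parameters have a probability density $\rho$ on $\Gamma$ with
$\rho(y)\leq\kappa_\rho\exp(-\sum_i\zeta_i^2y_i^2)$, where $\zeta_i>0$ if
$\Gamma_i$ is unbounded and $\zeta_i=0$ if it is bounded.
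\end{hypothesis}

\begin{hypothesis}[Analytic projected data]\label{hyp:data}
The map $W\colon\Gamma\to BL(\XSet)$ is bounded and continuous,
$g\in C^0_\sigma(\Gamma,\BSet)$, and $v\in C^0_\sigma(\Gamma,\XSet)$. The maps
$P_nW$, $P_ng$, $P_nv$ are infinitely differentiable in each $y_i$, and there are
constants $\bar K_w,\gamma_1,\dots,\gamma_m>0$ and functions
$K_g,K_v\in C^0_\sigma(\Gamma,\RSet)$ such that
\begin{align*}
  \|\partial_{y_i}^kP_nW(y)\|_{BL(\XSet)}&\leq\bar K_w\,k!\,\gamma_i^k,\\
  \|\partial_{y_i}^kP_ng(y)\|_{\BSet}&\leq K_g(y)\,k!\,\gamma_i^k,\\
  \|\partial_{y_i}^kP_nv(y)\|_{\XSet}&\leq K_v(y)\,k!\,\gamma_i^k,
\end{align*}
for all $(y,i,k,n)\in\Gamma\times\NSet_m\times\ZSet_{\geq0}\times\NSet$.
\end{hypothesis}

In \cite{ACDL} the conditions on $W$ are imposed on the kernel, in the norm of
$C(D,L^1(D))$ if $\XSet=C(D)$ and of $L^2(D\times D)$ if $\XSet=L^2(D)$. These
norms dominate the operator norm, and $P_nW$ has kernel $P_nw$, with $P_n$ acting
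on the first variable. The assumptions made there therefore imply
Hypothesis~\ref{hyp:data}.

It is convenient to introduce the functions
\[
  G_i(s)=e^{\zeta_i^2s^2/4},\qquad i\in\NSet_m,
\]
which equal $1$ on bounded intervals, and satisfy $1/\sigma_i\leq CG_i$ on
$\Gamma_i$ in all cases.

\section{The numerical scheme}\label{sec:scheme}
\subsection{Step 1: projection in space}
The solution $u$ to \eqref{eq:RLNF} and its semidiscrete approximation $u_n$ are
defined, for each $y\in\Gamma$, by
\begin{equation}\label{eq:ode}
  \begin{aligned}
    u'&=-u+Wu+g, & u(0)&=v,\\
    u_n'&=-u_n+P_nWu_n+P_ng,\qquad & u_n(0)&=P_nv.
  \end{aligned}
\end{equation}

\subsection{Step 2: collocation in the random variables}
The nodes in \cite{ACDL} are zeros of orthogonal polynomials, chosen as in
\cite{BNT}. We spell out what is required of them.

\begin{hypothesis}[Gauss nodes]\label{hyp:nodes}
There are probability densities $\hat\rho_i$ on $\Gamma_i$ with
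\[
  \rho(y)\leq C\prod_{i\in\NSet_m}\hat\rho_i(y_i),
  \qquad \int_{\Gamma_i}G_i(s)^2\hat\rho_i(s)\,ds<\infty,
\]
and the nodes $y_{i,0},\dots,y_{i,q_i}$ are the zeros of the
$\hat\rho_i$-orthogonal polynomial of degree $q_i+1$.
\end{hypothesis}

This places no further restriction on the data. By Hypothesis~\ref{hyp:density},
any $\hat\rho_i$ bounded above and below by positive multiples of
$e^{-\zeta_i^2s^2}$ is admissible, which is the choice in \cite{BNT}. If the
parameters are independent, the marginals of $\rho$ are admissible too.

Let $l_{i,0},\dots,l_{i,q_i}$ be the Lagrange polynomials of these nodes, and let
$I_i$ interpolate in the variable $y_i$,
\[
  (I_iF)(y)=\sum_{j=0}^{q_i}F(y_1,\dots,y_{i,j},\dots,y_m)\,l_{i,j}(y_i).
\]
The operators $I_i$ commute, and for $q=(q_1,\dots,q_m)\in\ZSet_{\geq0}^m$ the
scheme returns $u_{n,q}=I_1\cdots I_mu_n$.

\section{Error analysis for RLNFs}\label{sec:analysis}
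Hypotheses~\ref{hyp:density}, \ref{hyp:data}, and~\ref{hyp:nodes} are in force
throughout this section. We prove one lemma on the equation, one on polynomial
approximation, and one on the nodes, and then combine them.

\subsection{Spatial error and bounds on the $k$th derivative of $u_n$}
Define $V\in BL(\BSet)$ and $b\colon\Gamma\to\BSet$ by
\[
  (Vz)(t)=\int_0^te^{-(t-t')}z(t')\,dt',\qquad b(y)(t)=e^{-t}v(y)+(Vg(y))(t).
\]
By variation of constants, \eqref{eq:ode} is equivalent to
\begin{equation}\label{eq:volterra}
  u=b+VWu,\qquad u_n=P_nb+VP_nWu_n.
\end{equation}
Induction gives $\|(V^jz)(t)\|_\XSet\leq\|z\|_\BSet\,t^j/j!$, so
$\|V^j\|\leq T^j/j!$. Since $V$ commutes with every $A\in BL(\XSet)$, it follows
that
\begin{equation}\label{eq:series}
  (\id-VA)^{-1}=\sum_{j\geq0}V^jA^j,\qquad \|(\id-VA)^{-1}\|\leq e^{T\|A\|}.
\end{equation}
Thus both equations in \eqref{eq:volterra} have unique solutions. Their series
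converge locally uniformly in $y$, hence
$u,u_n\in C^0_\sigma(\Gamma,\BSet)\subset L^2_\rho(\Gamma,\BSet)$.

\begin{lemma}[Estimates for the semidiscrete solution]\label{lem:semidiscrete}
For all $y\in\Gamma$ and $n\in\NSet$,
\begin{equation}\label{eq:spatial}
  \|u(y)-u_n(y)\|_\BSet\leq e^{\bar K_wT}\|u(y)-P_nu(y)\|_\BSet.
\end{equation}
Further, $u_n$ is infinitely differentiable in each $y_i$. If $0<\tau<1/\gamma_i$
and $K=\sup_\Gamma\sigma\,(K_v+TK_g)$, then
\begin{equation}\label{eq:derivatives}
  \sigma(y)\sum_{k\geq0}\frac{\tau^k}{k!}\|\partial_{y_i}^ku_n(y)\|_\BSet
  \leq\frac{K}{1-\gamma_i\tau}\exp\Bigl(\frac{T\bar K_w}{1-\gamma_i\tau}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Apply $P_n$ to the first equation in \eqref{eq:volterra} and subtract the second.
This gives $P_nu-u_n=VP_nW(u-u_n)$, that is,
\[
  (\id-VP_nW)(u-u_n)=u-P_nu,
\]
and \eqref{eq:spatial} follows from \eqref{eq:series}.

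For a vector- or operator-valued function $F$, set
$[F]=\sum_{k\geq0}\tau^k\|\partial_{y_i}^kF(y)\|/k!$. The Leibniz rule gives
$[AF]\leq[A][F]$, and Hypothesis~\ref{hyp:data} gives
$[P_nW]\leq\bar K_w/(1-\gamma_i\tau)$ and
$\sigma(y)[P_nb]\leq K/(1-\gamma_i\tau)$. The terms of the series
$u_n=\sum_jV^j(P_nW)^jP_nb$ therefore satisfy
\[
  \sigma(y)\,\bigl[V^j(P_nW)^jP_nb\bigr]
  \leq\frac{K}{1-\gamma_i\tau}\,\frac1{j!}
  \Bigl(\frac{T\bar K_w}{1-\gamma_i\tau}\Bigr)^j.
\]
By the Weierstrass test, the series of $k$th derivatives converges locally
uniformly for every $k$. We may thus differentiate term by term, and summing over
$j$ proves \eqref{eq:derivatives}.
\end{proof}

\subsection{Polynomial approximation in one random variable}
The rates in the error bound are expressed through
\begin{equation}\label{eq:rates}
  \bigl(R_i(\tau),\theta_i\bigr)=
  \begin{cases}
    \bigl(\arsinh(2\tau/|\Gamma_i|),\,1\bigr) & \text{if $\Gamma_i$ is bounded,}\\
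    \bigl(\tau\zeta_i,\,1/2\bigr) & \text{if $\Gamma_i$ is unbounded.}
  \end{cases}
\end{equation}
We need two classical facts on the Hermite polynomials
$H_j(s)=(-1)^je^{s^2/2}\frac{d^j}{ds^j}e^{-s^2/2}$. They form a complete orthogonal
system for the standard Gaussian measure $\mu$, with $\int H_j^2\,d\mu=j!$
\cite{Szego}, and they obey Cram\'er's inequality, in the form given in
\cite{Indritz},
\begin{equation}\label{eq:cramer}
  |H_j(s)|\leq\sqrt{j!}\,e^{s^2/4},\qquad s\in\RSet.
\end{equation}

\begin{lemma}[Approximation from derivative bounds]\label{lem:approximation}
Fix $i\in\NSet_m$, $\tau>0$, and $0<r<R_i(\tau)$. Let
$\phi\in C^\infty(\Gamma_i,\BSet)$ satisfy
$\sigma_i(s)\|\phi^{(k)}(s)\|_\BSet\leq k!\,\tau^{-k}$ for all $s\in\Gamma_i$ and
$k\geq0$. For every integer $N\geq0$ there is a $\BSet$-valued polynomial $p$ of
degree at most $N$ such that
\[
  \|\phi(s)-p(s)\|_\BSet\leq Ce^{-rN^{\theta_i}}G_i(s),\qquad s\in\Gamma_i,
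\]
with $C$ independent of $\phi$ and $N$.
\end{lemma}
\begin{proof}
All derivatives of $\phi$ are Lipschitz near a finite endpoint, so we may take
$\Gamma_i$ closed. In both cases below, the construction of $p$ makes sense for
$\BSet$-valued functions and commutes with bounded linear functionals. By the
Hahn--Banach theorem it suffices to estimate the error for real-valued $\phi$.

\emph{Case 1: $\Gamma_i$ is bounded.} After an affine change of variable, which
replaces $\tau$ by $2\tau/|\Gamma_i|$, we have $\Gamma_i=[-1,1]$ and
$\sinh r<\tau$. By the derivative bounds, the Taylor series of $\phi$ at any point
of $[-1,1]$ converges in the disc of radius $\tau$, and represents $\phi$ on the
part of the interval inside that disc. These series agree on overlaps. They extend
$\phi$ holomorphically, with $|\phi|\leq(1-\tau^{-1}\sinh r)^{-1}$ within distance
$\sinh r$ of $[-1,1]$. For real $\xi$ and $|h|\leq r$,
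\[
  |\cos(\xi+\iu h)-\cos\xi|^2=(\cosh h-1)^2\cos^2\xi+\sinh^2h\,\sin^2\xi
  \leq\sinh^2r.
\]
We may therefore shift the path of integration by $\pm\iu r$ in the Fourier
coefficients of the even function $\phi(\cos\xi)=\sum_{j\in\ZSet}c_je^{\iu j\xi}$,
and obtain $|c_j|\leq Ce^{-r|j|}$. The sum over $|j|\leq N$ is a polynomial $p$ of
degree at most $N$ in $\cos\xi$, and the remaining terms add up to at most
$Ce^{-rN}$.

\emph{Case 2: $\Gamma_i$ is unbounded.} After a dilation, which replaces $\tau$ by
$\tau\zeta_i$ and $\eta_i$ by $\eta_i/\zeta_i$, we have $G_i(s)=e^{s^2/4}$ and
$r<\tau$. Set $k=\lfloor\tau\sqrt N\rfloor$. We may assume $4\leq k\leq N/2$,
because $p=0$ serves for the finitely many other values of $N$. If $\Gamma_i$ is a
half-line, continue $\phi$ past the endpoint by its Taylor polynomial of degree $k$
there, so that $\phi^{(k)}$ is constant outside $\Gamma_i$. In either situation
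$\phi\in C^k(\RSet)$, its derivatives up to order $k$ grow at most exponentially,
and $\|\phi^{(k)}\|_{L^2(\mu)}\leq Ck!\,\tau^{-k}$ with $C$ independent of $k$.

Let $\sum_jc_jH_j$ be the Hermite series of $\phi$, and let $p$ be its partial sum
over $j\leq N$. For $j>N$, integrating by parts $k$ times gives
\[
  c_j=\frac1{j!}\int\phi\,H_j\,d\mu=\frac1{j!}\int\phi^{(k)}H_{j-k}\,d\mu.
\]
The Cauchy--Schwarz inequality and \eqref{eq:cramer} then yield
\[
  |c_jH_j(s)|\leq Ck!\,\tau^{-k}\sqrt{(j-k)!/j!}\;G_i(s)
  \leq Ck!\,\tau^{-k}(j-k)^{-k/2}G_i(s).
\]
As $k\geq4$, the series converges locally uniformly, and by completeness its sum is
$\phi$. Comparison with an integral gives
$\sum_{j>N}(j-k)^{-k/2}\leq N(N-k)^{-k/2}$, whence
\[
  |\phi(s)-p(s)|\leq CN\,\frac{k!}{(\tau\sqrt N)^k}
  \Bigl(1-\frac kN\Bigr)^{-k/2}G_i(s).
\]
Finally, by the choice of $k$ and since $k/N\leq1/2$,
\[
  \frac{k!}{(\tau\sqrt N)^k}\leq\frac{k!}{k^k}\leq ke^{1-k}\leq Ne^{2-\tau\sqrt N},
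  \qquad
  \Bigl(1-\frac kN\Bigr)^{-k/2}\leq e^{k^2/N}\leq e^{\tau^2}.
\]
The error is thus at most $CN^2e^{-\tau\sqrt N}G_i(s)\leq Ce^{-r\sqrt N}G_i(s)$.
\end{proof}

\subsection{Stability of interpolation at Gauss nodes}
Consider the weighted Lebesgue function
\[
  \Lambda_i(s)=G_i(s)+\sum_{j=0}^{q_i}G_i(y_{i,j})\,|l_{i,j}(s)|.
\]
By the triangle inequality, if $a$ does not depend on $y_i$ and
$\|F(y)\|_\BSet\leq a\,G_i(y_i)$ on $\Gamma$, then
\begin{equation}\label{eq:lebesgue}
  \|I_iF(y)\|_\BSet\leq a\,\Lambda_i(y_i),\qquad
  \|(\id-I_i)F(y)\|_\BSet\leq a\,\Lambda_i(y_i).
\end{equation}

\begin{lemma}[Growth of the Lebesgue function]\label{lem:lebesgue}
In the norm of $L^2_{\hat\rho_i}(\Gamma_i)$ we have
$\|\Lambda_i\|\leq(q_i+2)\|G_i\|$.
\end{lemma}
\begin{proof}
The Gauss rule with nodes $y_{i,j}$ is exact up to degree $2q_i+1$ \cite{Szego}.
Applying it to $l_{i,j}^2$ shows that its weights are $\|l_{i,j}\|^2$. Let $h$ be
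the polynomial of degree at most $2q_i+1$ that matches $G_i^2$ and its first
derivative at the nodes. Every even derivative of $G_i^2(s)=e^{\zeta_i^2s^2/2}$ is
nonnegative, so the interpolation remainder formula gives, for some
$\xi=\xi(s)\in\RSet$,
\[
  G_i^2(s)-h(s)=\frac{(G_i^2)^{(2q_i+2)}(\xi)}{(2q_i+2)!}
  \prod_{j=0}^{q_i}(s-y_{i,j})^2\geq0.
\]
Hence
$\sum_jG_i(y_{i,j})^2\|l_{i,j}\|^2=\int_{\Gamma_i}h\hat\rho_i\,ds\leq\|G_i\|^2$, and
each of the $q_i+2$ summands of $\Lambda_i$ has norm at most $\|G_i\|$.
\end{proof}

\subsection{Error estimate for the full scheme}
\begin{theorem}[Total error bound]\label{thm:total}
Assume Hypotheses~\ref{hyp:density}, \ref{hyp:data}, and~\ref{hyp:nodes}. For each
$i\in\NSet_m$ choose any $0<\tau_i<1/\gamma_i$, and let $r_i=R_i(\tau_i)$ and
$\theta_i$ be given by \eqref{eq:rates}. There is a constant $C_{\mathrm{sc}}$,
independent of $n$ and $q$, such that for all $t\in J$
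\begin{align*}
  \|u(t,\cdot)-u_{n,q}(t,\cdot)\|_{L^2_\rho(\Gamma,\XSet)}
  &\leq\|u-u_{n,q}\|_{L^2_\rho(\Gamma,\BSet)}\\
  &\leq e^{\bar K_wT}\|u-P_nu\|_{L^2_\rho(\Gamma,\BSet)}
   +C_{\mathrm{sc}}\sum_{i=1}^me^{-r_iq_i^{\theta_i}}.
\end{align*}
\end{theorem}
\begin{proof}
The first inequality holds by the definition of the norm on $\BSet$. In view of
\eqref{eq:spatial}, it remains to bound $u_n-u_{n,q}$. Relabel the variables so
that $q_1\leq\dots\leq q_m$; there are finitely many orderings, so the constants
below can be taken independent of the one in use. Write
\[
  u_n-u_{n,q}=\sum_{i=1}^mE_i,\qquad E_i=I_1\cdots I_{i-1}(\id-I_i)u_n.
\]
Fix $i$, and choose $\tau\in(\tau_i,1/\gamma_i)$ and $r\in(r_i,R_i(\tau))$. Freeze
the variables $y_j$ with $j\neq i$. By \eqref{eq:derivatives},
Lemma~\ref{lem:approximation} applies to
$y_i\mapsto C^{-1}u_n(y)\prod_{j\neq i}\sigma_j(y_j)$. Since
$1/\sigma_j\leq CG_j$, it provides a polynomial $p$ in $y_i$, of degree at most
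$q_i$ and with coefficients depending on the frozen variables, such that
\[
  \|u_n(y)-p(y)\|_\BSet\leq Ce^{-rq_i^{\theta_i}}\prod_{j=1}^mG_j(y_j),
  \qquad y\in\Gamma.
\]
We have $(\id-I_i)u_n=(\id-I_i)(u_n-p)$. Using \eqref{eq:lebesgue} in the variables
$y_i,y_{i-1},\dots,y_1$ in turn, we find
\[
  \|E_i(y)\|_\BSet\leq Ce^{-rq_i^{\theta_i}}
  \prod_{j\leq i}\Lambda_j(y_j)\prod_{j>i}G_j(y_j).
\]
Square this bound and integrate it against $\rho\leq C\prod_j\hat\rho_j$.
Lemma~\ref{lem:lebesgue}, the ordering of the degrees, and $r>r_i$ give
\[
  \|E_i\|_{L^2_\rho(\Gamma,\BSet)}
  \leq Ce^{-rq_i^{\theta_i}}\prod_{j\leq i}(q_j+2)
  \leq C(q_i+2)^me^{-rq_i^{\theta_i}}
  \leq Ce^{-r_iq_i^{\theta_i}}.
\]
Summing over $i$ completes the proof.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:comparison}
For bounded $\Gamma_i$ we have
\[
  r_i=\log\Biggl[\frac{2\tau_i}{|\Gamma_i|}
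  \Biggl(1+\sqrt{1+\frac{|\Gamma_i|^2}{4\tau_i^2}}\,\Biggr)\Biggr],
\]
which is the exponent in \cite{ACDL}, where we read the printed $|\Gamma|$ as
$|\Gamma_i|$. For unbounded $\Gamma_i$ the exponent $\tau_i\zeta_i$ is also the
same, and the factor $O(\sqrt{q_i})$ allowed there is absent. The radii admitted in
\cite{ACDL} are $\tau_i<1/\gamma_i$ for parameters of $g$ and $v$, and
$\tau_i<e^{-(1+\bar K_w)T}/\gamma_i$ for parameters of $w$.
Theorem~\ref{thm:total} covers all of them, and shows that the radius need not
shrink with $T$, whether or not the dynamics is contractive. The error bound itself
is not uniform in time, since $C_{\mathrm{sc}}$ contains the right-hand side of
\eqref{eq:derivatives}.
\end{remark}

\begin{remark}[Why the degrees are sorted]\label{rem:sorting}
For Hilbert-valued functions, such as the solutions studied in \cite{BNT}, the
orthogonality of the $l_{i,j}$ bounds $I_i$ from $C^0_\sigma$ to $L^2_{\hat\rho_i}$
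uniformly in $q_i$. This fails for $\BSet$-valued functions. Take $\Gamma_i=[-1,1]$,
$\hat\rho_i=1/2$, a unit vector $z\in\XSet$, and continuous functions
$a_j\colon J\to[-1,1]$ such that $(a_0(t),\dots,a_{q_i}(t))$ visits every vector of
signs as $t$ varies. There is a piecewise linear $\phi$ of supremum norm $1$ with
$\phi(y_{i,j})=a_jz$, and $\|I_i\phi(s)\|_\BSet=\sum_j|l_{i,j}(s)|$. Erd\H{o}s and
Szabados \cite{ES} showed that the integral of this sum is at least $c\log q_i$, for
any nodes (see \cite{KN} for related obstructions in Banach spaces). Some growth is
thus unavoidable. Sorting ensures that the growth in $E_i$ involves only degrees
$q_j\leq q_i$, so that the decay in $q_i$ absorbs it, however anisotropic the grid.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
For linear neural fields with a sub-Gaussian density and analytic projected data,
the error bound for collocation at Gauss nodes follows from a Volterra series, an
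approximation lemma in one variable, and the exactness of Gauss quadrature. The
proof uses neither the compactness of $W$ nor the particular form of $\XSet$, so it
applies to \eqref{eq:ode} in any Banach space under the same three hypotheses.
Linearity, on the other hand, is essential to Lemma~\ref{lem:semidiscrete}, and we
make no claim about nonlinear firing rates.

\end{document}
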